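# The Exact Asymptotic Price of an Unknown Contamination Level in Minimax Robust Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's clipped likelihood ratio test is minimax for two $\epsilon$-contamination classes, but its clipping points depend on $\epsilon$. This paper determines how well one test can perform at all contamination levels at once, for fixed, mutually absolutely continuous nominal distributions and a sample size tending to infinity.

First, there is exactly one way of balancing two positive error exponents across the levels for which one test is optimal in exponent at every level below breakdown. For symmetric nominal distributions it corresponds to equal priors.

Second, suppose that the support of the nominal log-likelihood ratio accumulates at zero. For this balance, the remaining loss is then an explicit constant factor $\Pi(\epsilon)>1$. A mixture test attains it at almost every level, and at every positive level below breakdown if the log-likelihood ratio has a locally bounded density. No sequence of tests does better on a set of levels of positive measure.

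The results extend to composite classes whose inner sets have a stochastically ordered least favorable pair, and to location estimation with symmetric log-concave noise.

## I. Introduction

A binary detector is usually designed for two nominal distributions, and a few outliers can destroy its performance. Nonparametric detectors such as the sign test resist outliers but discard much of the nominal model. Minimax robust tests lie between these extremes. Each hypothesis is enlarged to a neighborhood of its nominal distribution, and the worst-case error probability is minimized.

Huber [2] solved this problem for $\epsilon$-contamination neighborhoods. The solution was extended to location estimation [3] and to capacities [4]; see [5] for a survey. Gül and Zoubir [1] nested a neighborhood for modeling errors inside the contamination model. They also studied the whole range of the robustness parameters, along which Huber's test moves from the nominal likelihood ratio test to the sign test. Each design is optimal for a prescribed $\epsilon$, which is rarely known. The question addressed here is whether one test can replace this whole family, and at what cost.

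Chen, Gao and Ren [6] pointed out that Huber's test is not adaptive to $\epsilon$ and replaced it by a Scheffé test. This suffices for optimal estimation rates, but it is not designed to attain Huber's error exponent. Vallinayagam, Pensia and Jog [7] showed that a slight underestimate of $\epsilon$ can make the clipped test fail, and that a slight overestimate can raise the required sample size polynomially. For estimation, the cost of an unknown radius has been studied for shrinking neighborhoods [8] and up to constant factors in accuracy [9]. The sequential tests in [10] adapt to the alternative but take the radius of the null as given.

The closest methodological precursor is the competitive minimax approach of Feder and Merhav [11], in which likelihoods are weighted by the reciprocal of the best attainable error probability. That weighting is used below. In general it secures only a fraction of the optimal exponent.

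In this paper it is shown that, for contamination classes around any two mutually absolutely continuous distributions, nothing need be lost in the exponent. This holds for exactly one balance between two positive exponents, which is fixed by the behavior of the classes at the maximum robustness parameter (Theorem III.1). If the support of the log-likelihood ratio accumulates at zero, the price for this balance is determined exactly at almost every level (Theorem III.2). For the nominal distributions $\mathcal N(\pm1,1)$ and $\epsilon\approx0.04$, it is a factor $1.37$ in error probability, which is worth less than two observations. All limits are taken at a fixed level and a fixed nominal pair.

Section II compares least favorable distributions (LFDs) belonging to different levels. Section III contains the test and the main theorems. Sections IV and V treat the composite model and estimation. Section VI evaluates the price, and Section VII concludes the paper.

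## II. Least Favorable Distributions at Two Contamination Levels

Let $F_0\ne F_1$ have strictly positive densities $f_0,f_1$ with respect to a measure $\mu$ on $(\Omega,\mathscr A)$. Put $x=\ln(f_1/f_0)$, $f=\max(f_0,f_1)$ and $[z]_a^c=\min(c,\max(a,z))$. For observations $Y_1,\dots,Y_n$, write $x_i=x(Y_i)$. The Kullback–Leibler (KL) divergence is denoted by $D$.

The contamination level is measured by $s=-\ln(1-\epsilon)$, so the uncertainty classes are
$$\mathcal F_j(s)=\{e^{-s}F_j+(1-e^{-s})H:\ H\text{ a probability measure}\},\qquad j\in\{0,1\}.\tag{1}$$
They are disjoint exactly when $s<s^*:=\ln\int f\,d\mu$. For $r,s\in(0,s^*)$, Huber's LFDs $Q_r\in\mathcal F_1(r)$ and $P_s\in\mathcal F_0(s)$ have the densities
$$q_r=e^{-r}f\exp\big([x]_{a(r)}^0\big),\qquad p_s=e^{-s}f\exp\big(-[x]_0^{c(s)}\big),\tag{2}$$
where $a(r)<0<c(s)$ are fixed by normalization.

The functions $e^rq_r=\max(f_1,e^{a(r)}f_0)$ and $e^sp_s=\max(f_0,e^{-c(s)}f_1)$ are nondecreasing in the level. At $0$ and $s^*$ they are defined by their limits. Differentiating the normalization shows that $a$ and $c$ are locally Lipschitz and that, outside a countable set,
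$$a'(r)=1/Q_r[x<a(r)],\qquad c'(s)=-1/P_s[x>c(s)].\tag{3}$$
The log-likelihood ratio of the two LFDs is
$$L_{r,s}=\ln(q_r/p_s)=s-r+[x]_{a(r)}^{c(s)}.$$

For a possibly randomized test $\delta$ based on $n$ i.i.d. observations, let $\alpha_n(\delta,s)$ and $\beta_n(\delta,s)$ be the suprema of its false alarm and miss probabilities over $\mathcal F_0(s)$ and $\mathcal F_1(s)$.

*Remark II.1.* Let $\bar X$ equal $+\infty$ with probability $1-e^{-s}$, and otherwise have the $F_0$-law of $x$. Under every member of $\mathcal F_0(s)$, $x$ is stochastically smaller than $\bar X$. Hence $\alpha_n(\delta,s)\le \mathrm E\,\delta(\bar X_1,\dots,\bar X_n)$ whenever $\delta$ is a nondecreasing function of $x_1,\dots,x_n$. If $\delta$ depends only on the values $\min(x_i,c(s))$, this bound is attained by $P_s$. The miss probability is treated by symmetry, which will always mean exchanging the hypotheses.

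One test may balance its two errors differently at different levels, so the prior odds are allowed to depend on $s$. A *threshold function* is any $\tau$ on $(0,s^*)$ with $-D(P_s,Q_s)<\tau(s)<D(Q_s,P_s)$. Define
$$P_E(\delta,s)=\frac{e^{n\tau(s)}\alpha_n(\delta,s)+\beta_n(\delta,s)}{e^{n\tau(s)}+1},\qquad \rho_n(\delta,s)=\frac{P_E(\delta,s)}{\min_{\delta'}P_E(\delta',s)}.\tag{4}$$
Equal priors correspond to $\tau=0$. By Remark II.1, the minimum is attained by Huber's test
$$\delta^H_{n,s}=\mathbf 1\Big\{\sum_i L_{s,s}(Y_i)>n\tau(s)\Big\}.$$
The range allowed for $\tau(s)$ is the one in which both errors of this test decay exponentially. The ratio $\rho_n\ge1$ measures the price of not knowing $s$.

The sharp results require the condition
$$F_0[\,0<|x|<\eta\,]>0\quad\text{for every }\eta>0.\tag{A}$$
It holds, for example, for continuous positive densities on $\mathbb R^d$. It excludes finite alphabets.

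### A. Tilted distributions

Let $\psi(u,r,s)=\ln\int q_r^up_s^{1-u}d\mu$, and let $R=R_{u,r,s}$ have the density $q_r^up_s^{1-u}e^{-\psi}$. Under $R$, the variable $L=L_{r,s}$ has mean $m=\partial_u\psi$ and variance $V=\partial_u^2\psi>0$. Its extreme values are $\ell_-=s-r+a(r)$ and $\ell_+=s-r+c(s)$. Put
$$\begin{aligned}d_0&=\ell_+-m,& A_0&=e^{u\ell_+-\psi},& K_0&=um-\psi=D(R,P_s),\\ d_1&=m-\ell_-,& A_1&=e^{(u-1)\ell_--\psi},& K_1&=(u-1)m-\psi=D(R,Q_r).\end{aligned}$$
For $0<u<1$, $A_0$ and $A_1$ are the maxima of $dR/dP_s$ and $dR/dQ_r$, so both exceed one. The Bhatia–Davis inequality [12] reads
$$d_0d_1-V=\mathrm E_R[(\ell_+-L)(L-\ell_-)]\ge0,\tag{5}$$
and it is strict under (A).

Let $0<u<1$ and $W=\sum_i(L(Y_i)-m)$. Then
$$e^{nK_0}dP_s^n=e^{-uW}dR^n,\qquad e^{nK_1}dQ_r^n=e^{(1-u)W}dR^n.\tag{6}$$
Taking the pointwise minimum and using Jensen's inequality gives
$$e^{-\sqrt{nV}}\le\min_\delta\big\{e^{nK_0}\mathrm E_{P_s}\delta+e^{nK_1}\mathrm E_{Q_r}(1-\delta)\big\}\le1.\tag{7}$$

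**Lemma II.1.** *The functions $\psi,K_0,K_1$ are continuously differentiable, and*
$$\partial_r\psi=u(A_1-1),\qquad\partial_s\psi=(1-u)(A_0-1).\tag{8}$$
*With $\omega=V\,du-uA_1d_1\,dr+(1-u)A_0d_0\,ds$,*
$$dK_0=u\,\omega-(A_0-1)\,ds,\qquad dK_1=(u-1)\,\omega-(A_1-1)\,dr.\tag{9}$$

*Proof.* By (3), $\partial_r\ln q_r=-1+\mathbf 1\{x<a(r)\}/Q_r[x<a(r)]$ for almost every $r$. Its mean under $R$ is $A_1-1$. This and symmetry give (8) almost everywhere. Since $\psi$ is locally Lipschitz and the right sides are continuous, (8) holds everywhere.

Differentiate the integrated form of (8) in $u$, using $\partial_uA_0=A_0d_0$ and $\partial_uA_1=-A_1d_1$. The result is $dm=\omega+(A_1-1)dr-(A_0-1)ds$, and (9) follows. ∎

### B. The threshold function

**Proposition II.2.** *The equation*
$$Vu'(s)=uA_1d_1-(1-u)A_0d_0,\tag{10}$$
*with all terms evaluated at $(u(s),s,s)$, has exactly one solution $u:(0,s^*)\to(0,1)$.*

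*Proof.* The vector field is locally Lipschitz, negative at $u=0$ and positive at $u=1$. A solution started at $u(s_k)=1/2$ and run toward smaller $s$ therefore stays in $(0,1)$. As $s_k\uparrow s^*$, the Arzelà–Ascoli theorem gives a solution on $(0,s^*)$ with values in $[0,1]$. It cannot touch $0$ or $1$, where its derivative would be nonzero.

For uniqueness, let $t=s^*-s\downarrow0$, $\pi_-=P_{s^*}[x<0]$, $\pi_+=P_{s^*}[x>0]$ and $\lambda=1/\pi_-+1/\pi_+$. By (3), $a(s)\sim-t/\pi_-$ and $c(s)\sim t/\pi_+$. Uniformly in $u\in[0,1]$, $R$ tends to $P_{s^*}$ in total variation. Hence
$$A_j\to1,\qquad d_0+d_1\sim\lambda t,\qquad V\sim\lambda t^2.$$
Along a solution, $m'=A_1-A_0$. Distinct solutions never meet. If $u<\tilde u$ are two of them, the difference $z$ of their values of $m$ satisfies
$$z=\int_u^{\tilde u}V\,dw,\qquad z'=-\int_u^{\tilde u}(A_0d_0+A_1d_1)\,dw.$$
Thus $z'/z=-(1+o(1))/t$, and so $z=t^{1+o(1)}$. But the first identity gives $z=O(t^2)$, a contradiction. ∎

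For this solution write $A_j(s)=A_j(u(s),s,s)$, and define
$$E_j(s)=K_j(u(s),s,s)>0,\qquad \tau^*(s)=E_0(s)-E_1(s)=m(u(s),s,s).$$
Equation (10) says that $\omega=0$ along the solution. Therefore
$$E_j'(s)=1-A_j(s)<0.\tag{11}$$
The nominal distributions are called *symmetric* if the $F_0$-law of $x$ equals the $F_1$-law of $-x$. In that case $u\equiv1/2$, $E_0=E_1$ and $\tau^*\equiv0$.

### C. Separation of different levels

A test that does not know the level must separate $P_s$ from $Q_r$ also when $r\ne s$. The margin available for this is
$$\Phi(r,s)=\max_{0\le w\le1}\Gamma(w,r,s),\qquad \Gamma(w,r,s)=-\psi(w,r,s)-wE_1(r)-(1-w)E_0(s).$$

**Proposition II.3.** *For all $r,s\in(0,s^*)$ there is a unique $v=v(r,s)\in(0,1)$ with $K_0(v,r,s)=E_0(s)$. It is continuous, and $\Gamma(v,r,s)\ge0$. The functions $E_0,E_1,\Phi$ extend continuously to levels in $[0,s^*]$.*

*If (A) holds, then for each fixed $s\in(0,s^*)$ there is $\kappa>0$ such that*
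$$\Gamma(v,r,s)\ge\kappa(r-s)^2\ \text{ for $r$ near $s$},\qquad \inf_{r:\,|r-s|\ge\eta}\Phi(r,s)>0\ \text{ for every }\eta>0.\tag{12}$$

*Proof.* Since $\partial_uK_0=uV$, the function $v$ is defined and continuously differentiable on the open set $\mathcal U=\{(r,s):E_0(s)<K_0(1,r,s)\}$. This set contains the diagonal. By (9), $K_0(1,r,s)$ decreases in $r$, so $\mathcal U$ is closed under decreasing $r$. On $\mathcal U$ put
$$g(r,s)=K_1(v,r,s)-E_1(r),\qquad\text{so that } g(r,r)=0.$$

When only $r$ varies, $dK_0=0$ gives $\partial_rv=vA_1d_1/V$. By (8) and (5),
$$\frac{d}{dr}\ln A_0(v,r,s)=d_0\,\partial_rv-v-v(A_1-1)=vA_1\Big(\frac{d_0d_1}{V}-1\Big)\ge0.\tag{13}$$
When only $s$ varies, (9) and (11) give
$$\partial_sg=\frac{1-v}{v}\big(A_0(s)-A_0(v,r,s)\big).\tag{14}$$
The bracket vanishes at $r=s$, so (13) implies $(s-r)\partial_sg\ge0$.

Fix $r$ and move $s$ away from $r$. As long as $(r,s)\in\mathcal U$, it follows that $K_1(v,r,s)\ge E_1(r)>0$. At a first exit from $\mathcal U$ one would have $v\to1$ and $K_1\to0$, which is impossible. Hence $\mathcal U=(0,s^*)^2$ and $g\ge0$. Moreover,
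$$\Gamma(v,r,s)=vg\ge0,\qquad\partial_w\Gamma(v,r,s)=g.\tag{15}$$

By dominated convergence, $\psi$ is continuous on $[0,1]\times[0,s^*]^2$, and it vanishes at $u=0$. For fixed $s$, the inequality $-\psi(v,r,s)\ge vE_1(r)+(1-v)E_0(s)$ therefore keeps $v$ away from zero and bounds $E_1$. By symmetry $E_0$ is bounded. Both are monotone, so the continuous extensions exist.

Under (A), the expression in (13) is continuous and strictly positive. Integrating (13) and then (14) gives the first part of (12).

For the second part, fix $r$. By (14), $g(r,s)\ge g_0>0$ whenever $|s-r|\ge\eta$. Also $L_{r,s}\ge a(r)-r$ and $\mathrm E_{P_s}e^{L_{r,s}}=1$, so $V(w,r,s)\le C$ for all $s$ and all $0\le w\le3/4$. By (15), $\Phi\ge g_0/2$ if $v\ge1/2$. Otherwise Taylor's formula gives
$$\Phi\ge\max_{0\le z\le1/4}\big(g_0z-Cz^2/2\big)>0.$$
This is the claim with $r$ fixed and $s$ varying. Symmetry gives the stated form. ∎

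## III. Fixed Sample Size Tests

For a Borel set $S\subset(0,s^*)$, let $\delta_n^S$ decide for $\mathcal H_1$ if
$$\int_Se^{nE_1(r)}\prod_{i=1}^nq_r(Y_i)\,dr>\int_Se^{nE_0(r)}\prod_{i=1}^np_r(Y_i)\,dr.\tag{16}$$
The proposed test $\hat\delta_n$ uses $S=(0,s^*)$. It depends only on $n$ and the nominal distributions.

By (2), after division by $\prod_if(Y_i)$ the left side of (16) is nondecreasing in each $x_i$ and the right side is nonincreasing. In this form both sides are also defined for $x_i=\pm\infty$. Remark II.1 therefore applies.

### A. Error exponents

**Theorem III.1.** *Let $F_0\neq F_1$ be mutually absolutely continuous, and let $\tau$ be a threshold function. There is a sequence of tests with $\rho_n(\delta_n,s)=e^{o(n)}$ for every $s\in(0,s^*)$ if and only if $\tau=\tau^*$. In that case $\hat\delta_n$ is such a sequence.*

*Proof. Sufficiency.* Fix $s$ and put
$$T_r=\sum_iL_{r,s}(Y_i)+nE_1(r)-nE_0(s).$$
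For every $w$,
$$e^{nE_0(s)}dP_s^n=e^{-wT_r-n\Gamma(w,r,s)}\,dR^n_{w,r,s}.\tag{17}$$
Hence, for $t\ge0$,
$$e^{nE_0(s)}P_s^n[T_r\ge-t]\le e^{t-n\Phi(r,s)}.\tag{18}$$
The function $e^rq_r$ is nondecreasing and $E_1$ is uniformly continuous. So for every closed interval $J\subset[0,s^*]$ and $\eta>0$ there is a finite set $\mathcal N\subset J$, independent of $n$ and the data, such that
$$\sup_{r\in J}T_r\le\max_{r\in\mathcal N}T_r+n\eta.\tag{19}$$

For large $n$, the right side of (16) is at least $e^{-n\eta}e^{nE_0(s)}\prod_ip_s(Y_i)$. This follows by integrating over a short interval to the right of $s$. Thus $\hat\delta_n=1$ implies $T_r\ge-3n\eta$ for some $r$ in a fixed finite set. Remark II.1, (18) and $\Phi\ge0$ give $\alpha_n(\hat\delta_n,s)\le Ce^{-nE_0(s)+3n\eta}$. The miss probability is symmetric. Since $\eta$ is arbitrary, (7) completes this direction.

*Necessity.* Define $\tilde u(s)\in(0,1)$ by $m(\tilde u,s,s)=\tau(s)$, and put $\tilde E_j(s)=K_j(\tilde u,s,s)$. By (7), the assumed tests satisfy
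$$\alpha_n(\delta_n,s)\le e^{-n\tilde E_0(s)+o(n)},\qquad\beta_n(\delta_n,r)\le e^{-n\tilde E_1(r)+o(n)}.$$
Let $H(r,s,E)=K_1(v,r,s)$ if $K_0(v,r,s)=E$ for some $v\in(0,1)$, and let $H=0$ for larger $E$. Apply (7) with every $u$ for which $K_0(u,r,s)<\tilde E_0(s)$. This gives the usual Hoeffding bound
$$\tilde E_1(r)\le H(r,s,\tilde E_0(s)),\quad\text{with equality at }r=s.\tag{20}$$

Where $H$ is positive, it is continuously differentiable and strictly decreasing in $E$, and $\partial_rH=1-A_1<0$ by (9). Thus $\tilde E_1$ is nonincreasing, and by symmetry so is $\tilde E_0$. The equality in (20) would turn a downward jump of one into an upward jump of the other. Both are therefore continuous.

Using (20) at $(r,s)$ and at $(s,r)$, and letting $r\to s$, now gives $\tilde E_1'=1-A_1(\tilde u,s,s)$. By the implicit function theorem $\tilde u$ is differentiable, and (9) gives $\omega=0$. Hence $\tilde u$ solves (10), and $\tau=\tau^*$ by Proposition II.2. ∎

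In particular, with equal priors an exponential loss can be avoided at all levels exactly when $\tau^*\equiv0$.

### B. The exact price

From now on $\tau=\tau^*$, and quantities without arguments are evaluated at $(u(s),s,s)$. Let $\nu_0=R[x>c]$ and $\nu_1=R[x<a]$ be the probabilities of clipping. Define
$$\Sigma_{jj}=A_j^2\Big(\frac1{\nu_j}-1-\frac{d_j^2}{V}\Big),\qquad\Sigma_{01}=\Sigma_{10}=A_0A_1\Big(\frac{d_0d_1}{V}-1\Big),$$
$$b_0=(1-u)\Sigma_{00}+u\Sigma_{01},\qquad b_1=(1-u)\Sigma_{01}+u\Sigma_{11},$$
$$\Pi(s)=\sqrt{\frac{b_0^{\,u}\,b_1^{\,1-u}}{\Sigma_{01}}}.\tag{21}$$

A level $s\in(0,s^*)$ is called *regular* if $F_0[|x-z|\le\eta]=O(\eta)$ as $\eta\downarrow0$, for both $z=a(s)$ and $z=c(s)$. A distribution function is differentiable almost everywhere, and $a$ and $c$ have Lipschitz inverses by (3). Hence almost every level is regular. All levels in $(0,s^*)$ are regular if $x$ has a locally bounded density under $F_0$.

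**Theorem III.2.** *Let $F_0,F_1$ be mutually absolutely continuous and satisfy (A), and let $\tau=\tau^*$. Then $1<\Pi(s)<\infty$ on $(0,s^*)$, and the following hold.*

*(i) At every regular level,*
$$\lim_{n\to\infty}\frac{\alpha_n(\hat\delta_n,s)}{\alpha_n(\delta^H_{n,s},s)}=\lim_{n\to\infty}\frac{\beta_n(\hat\delta_n,s)}{\beta_n(\delta^H_{n,s},s)}=\lim_{n\to\infty}\rho_n(\hat\delta_n,s)=\Pi(s).$$
*The treatment of ties in either test does not affect these limits.*

*(ii) Every sequence of tests $\delta_n$ that does not depend on $s$ satisfies*
$$\limsup_{n\to\infty}\rho_n(\delta_n,s)\ge\Pi(s)\quad\text{for almost every }s\in(0,s^*).$$

*Proof.* Put
$$\zeta_0=A_0\big(\mathbf 1\{x>c\}/\nu_0-1\big),\qquad\zeta_1=A_1\big(\mathbf 1\{x<a\}/\nu_1-1\big).$$
These variables are centered under $R$. Their covariances with $L$ are $A_0d_0$ and $-A_1d_1$, and their covariance with each other is $-A_0A_1$. Thus $\Sigma$ is the covariance matrix of their residuals after regression on $L$.

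By (A), $L$ is nonlattice and is nonconstant on $\{a<x<c\}$. Hence $(L,\zeta_0,\zeta_1)$ has a nonsingular covariance matrix, and $\Sigma$ is positive definite. Also $\Sigma_{01}>0$ by (5). The weighted arithmetic–geometric mean inequality gives
$$\Pi^2\ge\big(\Sigma_{00}\Sigma_{11}/\Sigma_{01}^2\big)^{u(1-u)}>1.$$

Fix a regular level $s$ and a set $S$ of which $s$ is a Lebesgue density point. Let $W=T_s$ and $Z_j=n^{-1/2}\sum_i\zeta_j(Y_i)$. For $r=s+h/\sqrt n$, put
$$\Lambda_1(h)=\sum_i\ln\frac{q_r}{q_s}(Y_i)+n\big(E_1(r)-E_1(s)\big)=T_r-W.$$
Define $\Lambda_0$ in the same way from $p_r$ and $E_0$, and let
$$I_j=\int_{\{h:\ s+h/\sqrt n\in S\}}e^{\Lambda_j(h)}\,dh.$$
Then $\delta_n^S=1$ if and only if $e^WI_1>I_0$. The rest of the proof has six stages. Constants may depend on $s$ but not on $n$.

**1) Local limit stage.** Let $\mathsf M_n=\sqrt n\,R^n$. On each slab $\{|w|\le K\}$, the law of $(W,Z_0,Z_1)$ under $\mathsf M_n$ converges weakly to
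$$(2\pi V)^{-1/2}\,dw\otimes\mathcal N(0,\Sigma).\tag{22}$$

This follows from the Fourier argument for nonlattice local limit theorems [13]. Let $\chi$ be the characteristic function of $(L-m,\zeta_0,\zeta_1)$. Let $\phi$ be continuous and integrable, with compactly supported Fourier transform $\hat\phi$. Then
$$\sqrt n\,\mathrm E_R\big[\phi(W)e^{i\theta\cdot Z}\big]=\frac1{2\pi}\int\hat\phi\Big(\frac t{\sqrt n}\Big)\chi\Big(\frac t{\sqrt n},\frac\theta{\sqrt n}\Big)^ndt\longrightarrow\frac{\int\phi}{\sqrt{2\pi V}}\,e^{-\theta^\top\Sigma\theta/2}.$$
Indeed, for $|t|\le\eta\sqrt n$ with small $\eta$, the integrand has a Gaussian bound. On the rest of its support it is exponentially small, because $L$ is nonlattice. Now take $\phi(w)=e^{i\lambda w}\phi_0(w)$, where $\phi_0$ is a Fejér kernel that is positive on $[-K,K]$. Lévy's continuity theorem gives (22).

Write $U_n\approx U_n'$ if $\mathsf M_n[|U_n-U_n'|>\eta,\ |W|\le K]\to0$ for all $\eta,K>0$.

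Split any sum $U=\sum_it(Y_i)$ into the sums $U',U''$ over the two halves of the sample. By the Berry–Esseen theorem, either half of $W$ falls in a given unit interval with probability at most $C/\sqrt n$. Independence of the halves gives, for every unit interval $J$,
$$\mathsf M_n[W\in J]\le C,\qquad\mathsf M_n[W\in J,\ |U|>2z]\le C\big(R^n[|U'|>z]+R^n[|U''|>z]\big).\tag{23}$$
From (6), (22) and (23) follow the Bahadur–Rao asymptotics [14]
$$\alpha_n(\delta^H_{n,s},s)\sim\frac{e^{-nE_0}}{u\sqrt{2\pi nV}},\qquad\beta_n(\delta^H_{n,s},s)\sim\frac{e^{-nE_1}}{(1-u)\sqrt{2\pi nV}}.\tag{24}$$

**2) Expansion stage.** Only $j=1$ is written out, since $j=0$ is symmetric. By regularity, $Q_r[x<a(r)]=\nu_1/A_1+O(|r-s|)$. So (3) gives
$$\Delta:=a(r)-a=(r-s)A_1/\nu_1+O((r-s)^2).$$
Decompose
$$\Lambda_1(h)=\Delta\sum_i\big(\mathbf 1\{x_i<a\}-\nu_1\big)+\sum_ie_\Delta(x_i)+n\varphi(r),\tag{25}$$
where
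$$e_\Delta(x)=\max(x,a+\Delta)-\max(x,a)-\Delta\mathbf 1\{x<a\},$$
$$\varphi(r)=\nu_1\Delta+E_1(r)-E_1(s)-(r-s).$$
The function $e_\Delta$ is nonnegative, convex in $\Delta$, and zero at $\Delta=0$. By (11), $\varphi'(r)=\nu_1a'(r)-A_1(r)=O(|r-s|)$ almost everywhere.

Two bounds follow that hold for all data. First, the first two terms of (25) are convex in $\Delta$. So for a small fixed $\eta_0>0$, large $n$, and integers $|k|\le\eta_0\sqrt n+1$,
$$\sup_{k\le h\le k+1}\Lambda_j(h)\le\max\{\Lambda_j(k),\Lambda_j(k+1)\}+C(|k|+1).\tag{26}$$
Second, the first term of (25) is nonnegative on one of the intervals $0\le h\le1$ and $-1\le h\le0$. Hence, for $S=(0,s^*)$ and large $n$,
$$I_j\ge\gamma_0>0.\tag{27}$$
Both bounds remain valid when some $x_i$ are infinite.

Next let $\bar\Lambda(r)=n^{-1}\mathrm E_R\Lambda_1(h)$. Almost everywhere,
$$\bar\Lambda'(r)=\frac{R[x<a(r)]}{Q_r[x<a(r)]}-A_1(r)=A_1e^{r-s-\Delta}-A_1(r)+O((r-s)^2).$$
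The second equality holds because $dR/dQ_r=A_1e^{r-s-\Delta}$ below both clipping points. Between them, the relative deviation from this value and the mass are both $O(|r-s|)$.

Differentiating $\ln A_1(s)=(u-1)a-\psi$ gives
$$\frac{A_1'(s)}{A_1}=-d_1u'+(u-1)\frac{A_1}{\nu_1}-uA_1-(1-u)A_0+1.$$
Together with (10), this yields
$$-\lim_{r\to s}\frac{\bar\Lambda'(r)}{r-s}=A_1\Big(\frac{uA_1}{\nu_1}-uA_1-(1-u)A_0-d_1u'\Big)=b_1.$$
Hence $\mathrm E_R\Lambda_1(h)\to-b_1h^2/2$, uniformly for $|h|\le M$, for each fixed $M$.

In this range, the first term of (25) is $(h+o(1))Z_1$. Moreover, $e_\Delta(x)\le|\Delta|\mathbf 1\{|x-a|\le|\Delta|\}$, so the second term has variance $O(n^{-1/2})$. By (23), its centered version is $\approx0$ for each $h$. The second term is monotone on each side of $h=0$, and its mean is Lipschitz on $[-M,M]$ uniformly in $n$, by regularity. Approximation on a finite grid therefore gives
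$$\sup_{|h|\le M}\big|\Lambda_j(h)-hZ_j+b_jh^2/2\big|\approx0.\tag{28}$$

**3) Tail stage.** Let $I_j^{>M}$ be the part of $I_j$ with $|h|>M$, where $M\ge1$ is an integer. The claim is that, for every $\gamma>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sqrt n\,e^{nE_0}P_s^n\big[e^WI_1^{>M}\ge\gamma\big]=0.\tag{29}$$

Suppose that the levels with $|r-s|\le\eta_0$ contribute at least $\gamma/2$. By (26), there is then an integer $k$ with $M\le|k|\le\eta_0\sqrt n+1$ and $T_{s+k/\sqrt n}\ge-C_\gamma|k|$.

Apply (17) with $w=v(r,s)$. For $r$ near $s$, $v$ and $V$ are bounded away from zero and $L_{r,s}$ is uniformly bounded. Summing the Berry–Esseen bound over unit intervals and using (12) gives
$$\sqrt n\,e^{nE_0}P_s^n\big[T_{s+k/\sqrt n}\ge-C_\gamma|k|\big]\le Ce^{C_\gamma|k|-\kappa k^2}.$$
The sum of these bounds over $|k|\ge M$ tends to zero as $M\to\infty$.

Suppose instead that the levels with $|r-s|\ge\eta_0$ contribute at least $\gamma/2$. By (12), $\Phi(r,s)\ge\Phi_0>0$ at these levels. By (19), for large $n$, one of finitely many fixed such levels has $T_r\ge-n\Phi_0/2$. By (18), this case contributes $O(\sqrt n\,e^{-n\Phi_0/2})$. This proves (29).

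**4) Evaluation stage.** On $\{|W|\le K\}$, the measures in (6) agree with $R^n$ up to a factor $e^K$, and $Z$ is tight by (22). Combine (28), (29) and its symmetric version, and use that $s$ is a density point of $S$. The result is
$$\ln I_j\approx\ln\int_{\mathbb R}e^{hZ_j-b_jh^2/2}\,dh.$$
Consequently
$$\ln\frac{I_1}{I_0}\approx\Xi(Z):=\frac{Z_1^2}{2b_1}-\frac{Z_0^2}{2b_0}+\frac12\ln\frac{b_0}{b_1}.$$
With $Z\sim\mathcal N(0,\Sigma)$ on the right side, (6) and (22) give
$$\sqrt n\,e^{nE_0}P_s^n[\delta_n^S=1,\ |W|\le K]\to\frac1{\sqrt{2\pi V}}\,\mathrm E\int_{-K}^Ke^{-uw}\mathbf 1\{w>-\Xi(Z)\}\,dw.\tag{30}$$
The boundary $w=-\Xi$ is a null set, so ties are immaterial. As $K\to\infty$, the limit increases to $\mathrm Ee^{u\Xi}/(u\sqrt{2\pi V})$.

Let $B=\operatorname{diag}(-1/b_0,1/b_1)$. Then
$$\det(\mathrm{Id}-u\Sigma B)=\frac{(\Sigma_{00}+u\Sigma_{01})(1-u)\Sigma_{01}+u^2\Sigma_{01}^2}{b_0b_1}=\frac{\Sigma_{01}}{b_1}>0.$$
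The matrix $\Sigma^{1/2}B\Sigma^{1/2}$ has only one positive eigenvalue, so the positive determinant implies that the Gaussian integral converges. Therefore
$$\mathrm Ee^{u\Xi}=(b_0/b_1)^{u/2}(b_1/\Sigma_{01})^{1/2}=\Pi.$$
Formula (21) is invariant under exchange of the hypotheses. It follows that
$$\begin{aligned}\liminf_n\sqrt n\,e^{nE_0}\mathrm E_{P_s}\delta_n^S&\ge\frac{\Pi}{u\sqrt{2\pi V}},\\ \liminf_n\sqrt n\,e^{nE_1}\mathrm E_{Q_s}(1-\delta_n^S)&\ge\frac{\Pi}{(1-u)\sqrt{2\pi V}}.\end{aligned}\tag{31}$$

**5) Worst-case stage.** Let $S=(0,s^*)$. The test $\hat\delta_n$ uses values of $x$ above $c$, so $P_s$ need not be exactly least favorable for it.

Given $Y_i$, independently set $\bar X_i=+\infty$ with probability $1-e^{-(x_i-c)^+}$, and $\bar X_i=x_i$ otherwise. Under $P_s$ this produces the law in Remark II.1. The replacement leaves $W$ and $I_1$ unchanged and lowers $I_0$ to a value $\bar I_0$.

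Put $c_M=c(s-M/\sqrt n)$. For $|h|\le M$, the decrease in $\Lambda_0(h)$ is at most $\sum_i\mathbf 1\{\bar X_i=\infty\}(c_M-x_i)^+$. Under $R$, the mean of this sum is at most
$$n(c_M-c)^2R[c<x<c_M]=O(n^{-1/2}).$$
By (23), applied on the enlarged sample space, the sum is $\approx0$. Stage 4 then gives $\ln\bar I_0\approx\ln I_0$. Thus (30) also holds for the modified data.

It remains to bound the contribution of $|W|>K$ to $\sqrt n\,e^{nE_0}\alpha_n$. By (6) and (23), the event $W>K$ contributes $O(e^{-uK})$.

Now let $W<-K$. By (27), a false alarm or a tie requires $e^WI_1\ge\gamma_0$. The case $e^WI_1^{>M}\ge\gamma_0/2$ is covered by (29). In the other case, (26) gives an integer $|k|\le M$ with $\Lambda_1(k)\ge-W-C_M$.

Each $\Lambda_1(k)$ is a sum of i.i.d. terms of size $O(n^{-1/2})$ and mean $O(n^{-1})$ under $R$. Hoeffding's inequality and (23) bound this contribution, for integer $K$, by
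$$C_M'\sum_{l\ge K}e^{u(l+1)-\kappa_Ml^2},\qquad\kappa_M>0.$$
Let $n$, then $K$, then $M$ tend to infinity. This gives
$$\limsup_n\sqrt n\,e^{nE_0}\alpha_n(\hat\delta_n,s)\le\frac{\Pi}{u\sqrt{2\pi V}}.$$
Together with symmetry, (24) and (31), this proves (i).

**6) Minimization stage.** The argument follows Le Cam's use of Bayes procedures to rule out superefficiency [15]. Put $G(s)=\Pi(s)/(u(1-u)\sqrt{2\pi V})$, and suppose that (ii) fails.

The errors are monotone in $s$, hence measurable. By (24), there are $\eta>0$, $n_0$ and a compact set $S$ of positive measure on which $G$ is bounded, such that
$$\sqrt n\,\big(e^{nE_0(s)}\alpha_n(\delta_n,s)+e^{nE_1(s)}\beta_n(\delta_n,s)\big)\le(1-\eta)G(s)$$
for all $s\in S$ and $n\ge n_0$.

By Fubini's theorem, $\delta_n^S$ minimizes
$$\mathcal B_n(\delta)=\sqrt n\int_S\big(e^{nE_0(s)}\mathrm E_{P_s}\delta+e^{nE_1(s)}\mathrm E_{Q_s}(1-\delta)\big)\,ds$$
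over all tests. Hence $\mathcal B_n(\delta_n^S)\le(1-\eta)\int_SG$ for $n\ge n_0$.

Almost every point of $S$ is a regular density point. So (31) and Fatou's lemma give $\liminf_n\mathcal B_n(\delta_n^S)\ge\int_SG$, a contradiction. ∎

*Remark III.1.* Both theorems remain valid if only the conditional law of each $Y_i$, given its predecessors, is required to lie in $\mathcal F_j(s)$. The bound in Remark II.1 then follows by replacing the observations one at a time, starting with the last. The lower bounds use only i.i.d. LFDs.

## IV. The Composite Uncertainty Model

Following [1], let $\mathcal G_0,\mathcal G_1$ be known sets that describe modeling errors, and replace (1) by
$$\mathcal F_j(s)=\{e^{-s}G+(1-e^{-s})H:\ G\in\mathcal G_j,\ H\text{ a probability measure}\}.\tag{32}$$

**Corollary IV.1.** *Let $\hat G_0\in\mathcal G_0$ and $\hat G_1\in\mathcal G_1$ be distinct and mutually absolutely continuous. Suppose that $x=\ln(d\hat G_1/d\hat G_0)$ is stochastically largest over $\mathcal G_0$ under $\hat G_0$, and stochastically smallest over $\mathcal G_1$ under $\hat G_1$. Then Theorem III.1 holds for (32), with $F_j=\hat G_j$. If this pair satisfies (A), so does Theorem III.2.*

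*Proof.* The ordering preserves Remark II.1, which is the only property of the classes used in the upper bounds. The lower bounds use only $P_s\in\mathcal F_0(s)$ and $Q_r\in\mathcal F_1(r)$. ∎

The ordering holds for disjoint total variation balls of equal radius [2]. It also holds for $\mathcal N(\pm1,1)$ observations disturbed by an arbitrary additive error of size at most $b<1$, where the pair is $\mathcal N(\pm(1-b),1)$. KL balls do not have this ordering in general [1], and they are not covered.

## V. Robust Estimation

Let $F$ have an even, strictly positive, log-concave density on $\mathbb R$. Suppose that the errors $Y_i-\theta$ are i.i.d. with a law $e^{-s}F+(1-e^{-s})H$. As in [3], fix a tolerance $d>0$ and measure an estimator by
$$\mathcal R_n(\hat\theta,s)=\sup_{\theta,H}\max\big\{P[\hat\theta\ge\theta+d],\ P[\hat\theta\le\theta-d]\big\}.$$
Let $\mathcal R_n^*(s)$ be the infimum over estimators that may depend on $s$.

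Let $F_0,F_1$ be the shifts of $F$ by $-d$ and $d$, and let $s^*$ and $\Pi$ refer to this pair. Here $x(y)$ is continuous, odd, nondecreasing and nonconstant. The pair is therefore symmetric and satisfies (A).

Let $\Psi_n(\theta)$ be the logarithm of the ratio of the two sides of (16), with $S=(0,s^*)$, computed from the values $Y_i-\theta$. Define $\hat\theta_n=\sup\{\theta:\Psi_n(\theta)\ge0\}$.

**Corollary V.1.** *Under these assumptions, $\mathcal R_n(\hat\theta_n,s)/\mathcal R_n^*(s)\to\Pi(s)$ at every regular level. For any sequence of estimators that does not depend on $s$, the upper limit of this ratio is at least $\Pi(s)$ for almost every $s\in(0,s^*)$.*

*Proof.* Every estimator yields the test $\mathbf 1\{\hat\theta\ge0\}$, and both errors of this test are at most $\mathcal R_n(\hat\theta,s)$.

Conversely, $\Psi_n$ is continuous and nonincreasing, and it takes both signs. So $\hat\theta_n\ge\theta+d$ implies $\Psi_n(\theta+d)\ge0$, and $\hat\theta_n\le\theta-d$ implies $\Psi_n(\theta-d)\le0$. Thus the risk of $\hat\theta_n$ is at most the larger error of $\hat\delta_n$, with ties counted as errors.

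The same inversion of Huber's statistic, together with (24), shows that $\mathcal R_n^*(s)\sim\min_\delta P_E(\delta,s)$. Both claims now follow from Theorem III.2. ∎

## VI. Limiting Price and a Numerical Example

Consider symmetric nominal distributions satisfying (A), at a regular level. Put $\nu=R[|x|>c]$ and $\xi=\mathrm E_R[x^2/c^2\mid|x|<c]$. Then $V=c^2(\nu+(1-\nu)\xi)$, and (21) becomes
$$\Pi^2=\frac{1/\nu-1}{c^2/V-1}=1+\frac{\xi}{\nu(1-\xi)}.\tag{33}$$

**Corollary VI.1.** *Suppose that the nominal distributions are symmetric and that, under $F_0$, $x$ has a density that is continuous and positive at zero. Then $\Pi(s)\to\sqrt{3/2}$ as $s\uparrow s^*$.*

*Proof.* As $c\downarrow0$, $\nu\to1$. The conditional law of $x/c$ given $|x|<c$ tends to the uniform law on $(-1,1)$, so $\xi\to1/3$. ∎

Thus, in the limit where Huber's test becomes the sign test, the price is the same for all such nominal pairs.

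Now let $F_0=\mathcal N(-1,1)$ and $F_1=\mathcal N(1,1)$, and let the observations be clipped at $\pm k$, so that $c=2k$. With $\mathsf N$ denoting the standard normal distribution function,
$$e^s=\mathsf N(k+1)+e^{-2k}\mathsf N(1-k),\qquad e^{s-E_0}=e^{-1/2}\big(2\mathsf N(k)-1\big)+2e^{-k}\mathsf N(1-k),$$
$$\nu=2e^{E_0-s-k}\mathsf N(1-k),\qquad\xi=\frac1{k^2}\Big(1-\frac{2k\mathsf N'(k)}{2\mathsf N(k)-1}\Big).$$
Table I evaluates these formulas. By (24) and Theorem III.2, for any integer $l>(\ln\Pi)/E_0$ and all large $n$, the test $\hat\delta_{n+l}$ has a smaller worst-case error than the correctly tuned Huber test with $n$ observations.

**Table I. The price for $\mathcal N(\pm1,1)$. Breakdown occurs at $\epsilon\approx0.406$.**

| $k$ | $\epsilon$ | Exponent $E_0$ | Price $\Pi$ | $(\ln\Pi)/E_0$ |
|---|---|---|---|---|
| 2 | 0.0016 | 0.477 | 2.11 | 1.6 |
| 1.5 | 0.0091 | 0.420 | 1.60 | 1.1 |
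| 1 | 0.043 | 0.290 | 1.37 | 1.1 |
| 0.5 | 0.158 | 0.103 | 1.27 | 2.3 |

## VII. Conclusion

For mutually absolutely continuous nominal distributions, one mixture test attains optimal error exponents at every contamination level below breakdown. The balance of positive exponents that permits this is unique. Under condition (A), the price of not knowing the level for this balance is exactly the factor (21), at almost every level. The same factor applies to composite classes with stochastically ordered inner LFDs and to location estimation with symmetric log-concave noise.

The exact price has not been determined here for finite alphabets, for inner KL balls, or for sequential tests. No uniformity is claimed for levels that approach zero or the breakdown point as $n$ grows.

## References

[1] G. Gül and A. M. Zoubir, "Minimax robust hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1502.00647.

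[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[3] P. J. Huber, "Robust confidence limits," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 10, 1968.

[4] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[5] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax robust detection: Classic results and recent advances," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[6] M. Chen, C. Gao, and Z. Ren, "A general decision theory for Huber's ε-contamination model," *Electron. J. Statist.*, vol. 10, 2016.

[7] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[8] H. Rieder, M. Kohl, and P. Ruckdeschel, "The cost of not knowing the radius," *Stat. Methods Appl.*, vol. 17, 2008.

[9] A. Jain, A. Orlitsky, and V. Ravindrakumar, "Robust estimation algorithms don't need to know the corruption level," preprint, 2022.

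[10] A. Saha and A. Ramdas, "Beyond least-favorable distribution pairs: Asymptotically instance-optimal robust hypothesis testing," arXiv:2611.02130, 2026.

[11] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, 2000.

[13] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, 1965.

[14] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[15] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *Univ. California Publ. Statist.*, vol. 1, 1953.
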